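\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{$\mathcal{A}$.\arabic{ass}}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}

\begin{document}

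\title{Beyond Whittle's precision: A Bernstein--von Mises theorem for the
corrected likelihood of a linear process with unknown phase and innovation law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
The nonparametrically corrected likelihood of Kirch, Edwards, Meier and Meyer
was designed to recover efficiency that the Whittle likelihood loses. We analyse
it for a working model made of an unknown all-pass filter and a Dirichlet
mixture of normals. The data are a linear process, causal or not, with a smooth
nonvanishing transfer function. The innovations have all moments and a H\"older
continuous distribution function, but need not have a density. We prove a
nonparametric Bernstein--von Mises theorem for an undersmoothing series prior on
a bounded set, a small deterministic mixture bandwidth, and a Bayesian bootstrap
for the innovation variance. Even when the mixture is misspecified, uniform
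credible bands for the spectral density and credible intervals for
autocovariances have at least their nominal asymptotic coverage. If the
bandwidth tends to zero slowly, the width of the bands relative to Whittle's
precision tends to $\{2/(1+vI)\}^{1/2}$, where $v$ and $I\le\infty$ are the
variance and the Fisher information of the innovations. This factor is below one
unless the innovations are Gaussian.
\end{abstract}

\section{Introduction}

A stationary time series carries information about its spectral density in two
places: in its sample autocovariances and, if it is not Gaussian, in the shape
of its distribution. The Whittle likelihood, on which most Bayesian
nonparametric spectral analysis rests \citep{CGR04}, uses only the first. For
linear processes this has two consequences. The precision with which the shape
of the spectral density is estimated is the same for all innovation laws,
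however informative they are. Moreover, the stated uncertainty about
autocovariances is in general wrong, because it ignores the fourth cumulant
\citep{DJ96}.

Building on the bootstrap of \citet{KP03}, \citet{KEMM19} proposed to start from
a working model in the time domain and to correct its spectral density
nonparametrically. They proved posterior consistency for Gaussian data and
Gaussian working models. In their concluding section they ask what a
non-Gaussian working model does to the frequentist properties of the posterior,
and they name Dirichlet mixtures of normals for the innovations as the final aim
of the approach. They also point to the obstacle: under misspecification,
credible sets need not be confidence sets \citep{KV12}. Later work has given
contraction rates for multivariate Gaussian series \citep{MKM20}, consistency
for non-Gaussian series \citep{TKLM23}, a multivariate corrected likelihood
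\citep{LKLM24}, and results on regression with time series errors
\citep{KMMT24}. In these results the working likelihood is Gaussian.

Gains from estimating the innovation law are well understood in frequentist
theory for finitely many parameters; see \citet{Kreiss87} for causal ARMA models
and \citet{Gassiat93} for noncausal autoregressions. \citet{SW02} treat
invertible linear processes of infinite order. Likelihood inference for
finite-order all-pass models is due to \citet{ADB06}, and identification of a
filter by minimising entropy goes back to \citet{Donoho81}. On the Bayesian
side, \citet{CKK19} prove a Bernstein--von Mises theorem for regression
coefficients with symmetrised Dirichlet mixture errors, when the true error
density belongs to the mixture model. We know of no published result on the
coverage or the efficiency of a posterior for a nonparametric spectral density
with a nonparametric innovation law.

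This paper gives such a result for linear processes. We keep the correction of
\citet{KEMM19} and take as working model a white noise with unknown phase and
with innovations from a Dirichlet mixture of normals. The restrictions are
stated in Assumptions~\ref{ass1} and~\ref{ass2}: a smooth transfer function,
innovations with all moments and a H\"older continuous distribution function, a
bounded undersmoothing prior, and a small deterministic bandwidth. The
innovation variance is drawn by the Bayesian bootstrap. Under these conditions
we show the following.
\begin{itemize}
\item The posterior of the log spectral density is asymptotically Gaussian, in a
sense strong enough for uniform bands. Neither causality nor invertibility is
assumed.
\item The limiting posterior variance is never smaller than the limiting
sampling variance. Credible bands and intervals therefore have at least nominal
coverage, also for a fixed bandwidth, where the model may stay misspecified, and
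for innovations without a density.
\item For a vanishing bandwidth, the posterior variance of the spectral shape,
relative to Whittle's, tends to $2/(1+vI)$. For finite $I$ this is the
Cram\'er--Rao bound of the model with known innovation density. For infinite
$I$, valid intervals for autocorrelations have length $o(n^{-1/2})$.
\end{itemize}
The proofs rest on one inequality, the first-order condition for the
Kullback--Leibler projection onto a convex set of densities
\citep{Lindsay83,KV06}. For normal mixtures, differentiating it twice shows that
the information equality can fail in only one direction. Combining it with the
rotation invariance of the normal kernel gives an entropy inequality that
identifies a two-sided filter from a misspecified marginal model.

Section~\ref{sec:lik} sets up the likelihood. Section~\ref{sec:bayes} describes
the prior and states the results, Section~\ref{sec:ex} evaluates the gain for
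some innovation laws, and Section~\ref{sec:concl} discusses what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Likelihood approximation for linear processes}\label{sec:lik}

For a summable real sequence $u=(u_l)_{l\in\mathbb Z}$ write
$\hat u(\lambda)=\sum_l u_le^{-il\lambda}$, and let
$\Exp(u)=\sum_{j\ge0}u^{*j}/j!$ be the sequence with transform $\exp(\hat u)$.
For $y\in\R^n$, $u\circledast y$ is the convolution of $u$ with the periodic
extension of $y$. The $\ell^2$ norm is $\|\cdot\|$, and $\varphi_\sigma$ is the
$N(0,\sigma^2)$ density.

\subsection{The corrected likelihood revisited}

Let $\bZ_n=(Z_1,\dots,Z_n)^T$, let $F_n$ be the real orthogonal Fourier matrix,
and let $C_n$ be the diagonal matrix of the values of a correction function
$c(\cdot)$ at the Fourier frequencies $\lambda_j=2\pi j/n$. Given a working
density $p_{\rm work}$ on $\R^n$, the corrected likelihood of \citet{KEMM19} is
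\begin{equation}\label{eq:corr}
\det(C_n)^{-1/2}\,p_{\rm work}\big(F_n^TC_n^{-1/2}F_n\bZ_n\big).
\end{equation}
Gaussian white noise as working model gives the Whittle likelihood. We use the
parametrisation of \citet{Bloomfield73},
$c(\lambda)=\exp(2\sum_{l=1}^k\gamma_l\cos l\lambda)$ with $k<n/2$, for which
$\det C_n=1$. The scale is left to the working model.

\subsection{A white noise working model with unknown phase}

The correction in \eqref{eq:corr} changes the moduli of the Fourier coefficients
and not their phases. For non-Gaussian data the phases matter: a filter with the
right modulus and the wrong phase leaves dependent residuals. We therefore let
the working model be an i.i.d.\ sequence with density $q$, passed through the
circular all-pass filter with transfer function
$\exp(-i\sum_{l=1}^k\omega_l\sin l\lambda)$. Put
$\theta_{\pm l}=(\gamma_l\pm\omega_l)/2$ for $1\le l\le k$ and $\theta_l=0$
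otherwise. Then \eqref{eq:corr} becomes
\begin{equation}\label{eq:lik}
\prod_{t=1}^n q\big(x_t(\theta)\big),\qquad
x(\theta)=\Exp(-\theta)\circledast\bZ_n .
\end{equation}
If $q$ is a centred normal density, $\omega$ drops out and \eqref{eq:lik} is the
Whittle likelihood.

\begin{ass}\label{ass1}
$Z_t=\sum_{l\in\mathbb Z}\psi_le_{t-l}$, where
\begin{enumerate}
\item $\hat\psi$ has no zeros and $\sum_l|l|^\beta|\psi_l|<\infty$ for some
$\beta>3/2$;
\item the $e_t$ are i.i.d.\ with mean zero and all moments finite, and their
distribution function is H\"older continuous with some exponent $\zeta\in(0,1]$.
\end{enumerate}
\end{ass}

After shifting the index of the innovations, $\hat\psi$ has winding number zero,
and so it has a logarithm in the weighted Wiener algebra. After multiplying the
innovations by a nonzero constant we may thus write
\[
\psi=\Exp(\theta^0),\qquad \theta^0_0=0,\qquad
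\sum_l|l|^\beta|\theta^0_l|<\infty .
\]
We use this normalisation throughout. Let $P$ be the law of the innovations,
$v$ their variance, and $e$ a generic innovation. With
$\gamma^0_0=\log v$, $\gamma^0_l=\theta^0_l+\theta^0_{-l}$ and
$\omega^0_l=\theta^0_l-\theta^0_{-l}$ for $l\ge1$, the true spectral density is
given by
$\log(2\pi f_0(\lambda))=\gamma^0_0+2\sum_{l\ge1}\gamma^0_l\cos l\lambda$.

The Fisher information of $P$ is
$I=\sup(\E\chi'(e))^2/\E\chi(e)^2$, the supremum being over smooth compactly
supported $\chi$. It is finite exactly if $P$ has an absolutely continuous
density with square integrable score $s_P$, and then $I=\E s_P(e)^2$
\citep[Chapter~4]{Huber81}. One has $vI\ge1$, with equality only for normal $P$.

\section{Bayesian inference with an unknown innovation law}\label{sec:bayes}

\subsection{Prior and posterior}

\begin{ass}\label{ass2}
$(\gamma_1,\dots,\gamma_k)$, $(\omega_1,\dots,\omega_k)$ and $q$ are a priori
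independent.
\begin{enumerate}
\item Both vectors are uniform on $\{z\in\R^k:\sum l^2z_l^2\le R^2\}$, where
$R^2$ exceeds $\sum_{l\ge1} l^2(\gamma_l^0)^2$ and
$\sum_{l\ge1} l^2(\omega_l^0)^2$, and $k=\lfloor n^\kappa\rfloor$ with
$1/(2\beta+1)<\kappa<1/4$.
\item $q=\varphi_\sigma*G$, where $G$ is a Dirichlet process with fixed
precision and a fixed normal base distribution. The bandwidth $\sigma=\sigma_n$
is deterministic and $\log\sigma_n=o(\log n)$.
\end{enumerate}
\end{ass}

The bandwidth may be constant, or it may tend to zero, for example as
$1/\log n$. We draw $(\theta,q)$ from the posterior under \eqref{eq:lik}. A
misspecified mixture need not reproduce the variance of $P$, so we draw the
innovation variance by the Bayesian bootstrap of \citet{Rubin81}. With
independent weights $(W_1,\dots,W_n)\sim\text{Dirichlet}(1,\dots,1)$, set
\[
\gamma_0=\log\sum_{t=1}^nW_t\,x_t(\theta)^2,\qquad
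\log(2\pi f(\lambda))=\gamma_0+2\sum_{l=1}^k\gamma_l\cos l\lambda .
\]
We call the resulting law $\Pi_n(\cdot\mid\bZ_n)$ the posterior.

\subsection{The effect of misspecification}

Let $\cM_\sigma$ be the set of all densities $\varphi_\sigma*G$, and let
$p=p_\sigma$ maximise $\E\log q(e)$ over $q\in\cM_\sigma$. With $s=p'/p$ put
\[
A=-\E s'(e),\qquad B=\E s(e)^2,\qquad D=-\E[e\,s(e)],
\]
\begin{equation}\label{eq:rho}
\rho_\sigma=\frac{2}{vA+D},\qquad
\rho'_\sigma=\frac{2(vB+D^2)}{(vA+D)^2}.
\end{equation}
We shall see that $\rho_\sigma/n$ is the posterior variance of each $\gamma_l$,
$l\ge1$, and that $\rho'_\sigma/n$ is the sampling variance of the centre of its
posterior. In a general misspecified model there is no order between the two.
Here there is.

\begin{theorem}\label{thm:info}
Let $P$ have mean zero, variance $v>0$ and all moments finite.
\begin{enumerate}
\item[(a)] For every $\sigma>0$ a maximiser $p$ exists, $\E s(e)=0$, and
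\[
B\le A\le\min(I,\sigma^{-2}),\qquad 0\le D=1-\sigma^2(A-B)\le1 .
\]
In particular $\rho'_\sigma\le\rho_\sigma$, with equality if $P$ has a density in
$\cM_\sigma$.
\item[(b)] As $\sigma\to0$ we have $A\to I$ and $\rho_\sigma\to2/(1+vI)$. If
$I<\infty$, then also $\rho'_\sigma/\rho_\sigma\to1$.
\end{enumerate}
\end{theorem}

Misspecification does not bias the filter either. Let
$\cU=\{u:u_0=0,\ \sum l^2u_l^2\le4R^2\}$. An error $u\in\cU$ in $\theta$ leaves
the residual process $X^u_t=\sum_l\Exp(u)_le_{t-l}$. Define
\[
H(u,q)=\E\log p(e)-\E\log q(X_0^u).
\]

\begin{theorem}\label{thm:ident}
Let $P$ be as in Theorem~\ref{thm:info} and not normal. There are
$\sigma_0,c>0$, depending on $P$ and $R$, such that $H(u,q)\ge c\|u\|^2$ for all
$\sigma\le\sigma_0$, $u\in\cU$ and $q\in\cM_\sigma$.
\end{theorem}

If $q$ ranged over all densities, $\inf_qH(u,q)$ would be the difference of
entropies on which minimum entropy deconvolution is based \citep{Donoho81}.
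Theorem~\ref{thm:ident} shows that this principle survives at a fixed resolution
$\sigma$, and for laws of entropy $-\infty$.

\subsection{A Bernstein--von Mises theorem}

Write $\gamma=(\gamma_0,\dots,\gamma_k)$,
$\gamma^0=(\gamma^0_0,\dots,\gamma^0_k)$ and $\tau=\var(e^2)/v^2$. Define
$\tilde\gamma$ by
\[
\tilde\gamma_0=\gamma_0^0+\frac1{nv}\sum_{t=1}^n(e_t^2-v),\qquad
\tilde\gamma_l=\gamma_l^0-\frac{\rho_\sigma}{2n}\sum_{t=1}^n
\big\{s(e_t)e_{t-l}+e_ts(e_{t-l})\big\},
\]
and let $\Sigma_n=n^{-1}\diag(\tau,\rho_\sigma,\dots,\rho_\sigma)$ and
$\Sigma'_n=n^{-1}\diag(\tau,\rho'_\sigma,\dots,\rho'_\sigma)$.

\begin{theorem}\label{thm:bvm}
There is $\sigma_0=\sigma_0(P,R)>0$ with the following property. Let
Assumptions~\ref{ass1} and~\ref{ass2} hold, with $\sigma_n\le\sigma_0$ for large
$n$. Let $\mathcal D_n$ be deterministic sets of at most polynomially many unit
vectors in $\R^{k+1}$, and let $\mathcal P_n$ be the class of polyhedra
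$\{z:a^Tz\le r_a\text{ for all }a\in\mathcal D_n\}$ with
$r_a\in(-\infty,\infty]$. Then, for some $c>0$,
\begin{align}
\sup_{S\in\mathcal P_n}\big|\Pi_n(\gamma-\tilde\gamma\in S\mid\bZ_n)
-N(0,\Sigma_n)(S)\big|&=O_P(n^{-c}),\label{eq:bvm}\\
\sup_{S\in\mathcal P_n}\big|\Pr(\tilde\gamma-\gamma^0\in S)
-N(0,\Sigma'_n)(S)\big|&\to0.\label{eq:clt}
\end{align}
Moreover $\Sigma_n'\le\Sigma_n$. If $P$ is normal, then
$\rho_\sigma=\rho'_\sigma=1$; otherwise $\sup_{\sigma\le\sigma_0}\rho_\sigma<1$.
\end{theorem}

Any sequence $\sigma_n\to0$ allowed by Assumption~\ref{ass2} eventually lies
below $\sigma_0$, so one procedure covers all these $P$.

\begin{remark}\label{rem:eff}
Whittle's estimators of $\gamma_1,\gamma_2,\dots$ are asymptotically independent
with variance $1/n$ \citep{Bloomfield73}, whatever the innovation law. By
\emph{Whittle's precision} we mean this value, $\rho=1$. At the other end,
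suppose that $I<\infty$ and that $q$ in the model \eqref{eq:lik} is known to be
the density of $P$. The score for $\theta_l$ is then $-\sum_ts_P(x_t)x_{t-l}$,
and the information matrix consists of the blocks
$n\left(\begin{smallmatrix}vI&1\\1&vI\end{smallmatrix}\right)$ for the pairs
$(\theta_l,\theta_{-l})$, as in blind source separation \citep{AC97}. The
Cram\'er--Rao bound for $\gamma_l$ is $2/\{n(1+vI)\}$, which is the limit in
Theorem~\ref{thm:info}(b).
\end{remark}

\subsection{Coverage of credible bands and intervals}

We consider the uniform band of \citet{KEMM19}, with the ordinary logarithm. Let
$m_j$ and $d_j$ be the posterior median and median absolute deviation of
$\log f(\lambda_j)$, $0\le j\le n/2$. The band consists of all $f$ with
$|\log f(\lambda_j)-m_j|\le C^*d_j$ for all $j$, where $C^*$ is the smallest
value that gives it posterior probability at least $1-\alpha$, $0<\alpha<1$.

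We also consider equal-tailed $(1-\alpha)$ credible intervals for
$\Phi(f)=\int_0^\pi\phi f$ and for the ratio
$\Phi(f)=\int_0^\pi\phi f/\int_0^\pi f$, where $\phi$ has bounded variation.
These include autocovariances, autocorrelations and values of the spectral
distribution function. Put $\phi_0=\phi f_0$ in the first case and
$\phi_0=(\phi-\Phi(f_0))f_0/\int_0^\pi f_0$ in the second. Let
$a_0=\int_0^\pi\phi_0$ and
$a_l=2\int_0^\pi\phi_0(\lambda)\cos l\lambda\,d\lambda$, and assume that these
numbers are not all zero. For ratios $a_0=0$.

\begin{corollary}\label{cor:cover}
Under the conditions of Theorem~\ref{thm:bvm} the following holds.
\begin{enumerate}
\item[(a)] The band contains $f_0$ with probability at least $1-\alpha-o(1)$.
Uniformly in $j$, its half-width is $(1+o_P(1))\sqrt{\rho_\sigma}\,w_{n,j}$,
where $w_{n,j}$ depends only on $n$, $k$ and $j$.
\item[(b)] The interval contains $\Phi(f_0)$ with probability at least
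$1-\alpha-o(1)$. With $z_{1-\alpha/2}$ the standard normal quantile, its
half-length is
\[
(1+o_P(1))\,z_{1-\alpha/2}\,n^{-1/2}
\Big(\tau a_0^2+\rho_\sigma\sum_{l\ge1}a_l^2\Big)^{1/2}.
\]
If $I<\infty$ and $\sigma_n\to0$, its coverage tends to $1-\alpha$.
\end{enumerate}
\end{corollary}

For $\rho_\sigma=1$ the variance in (b) is Bartlett's formula for the
integrated periodogram, including its fourth cumulant term.

\section{Examples}\label{sec:ex}

The table lists the limit of $\rho_\sigma$ for some centred innovation laws that
satisfy Assumption~\ref{ass1}. Widths of bands, and lengths of intervals for
ratios, are multiplied by the square root of $\rho_\sigma$.

\begin{center}
\begin{tabular}{l|cc}
Innovations & $vI$ & $\lim_{\sigma\to0}\rho_\sigma$\\ \hline
normal & $1$ & $1$\\
logistic & $\pi^2/9$ & $0.954$\\
Laplace & $2$ & $2/3$\\
gamma with shape $r>2$ & $r/(r-2)$ & $(r-2)/(r-1)$\\
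exponential, uniform, Cantor & $\infty$ & $0$
\end{tabular}
\end{center}

\citet{TKLM23} use a moving average with Cantor innovations to illustrate that a
Gaussian working model remains consistent for very irregular data. For the same
process, Corollary~\ref{cor:cover} with $\sigma_n\to0$ gives valid intervals for
the autocorrelations of length $o_P(n^{-1/2})$.

\section{Conclusion}\label{sec:concl}

For the linear processes of Assumption~\ref{ass1}, the corrected likelihood with
an all-pass Dirichlet mixture working model has Whittle's precision for Gaussian
data and a strictly better one otherwise. The credible bands and intervals
considered here keep at least their nominal asymptotic coverage, whether or not
the mixture contains the innovation law.

The results are pointwise in the true process, and they use deterministic $k$
and $\sigma$ and a known radius $R$. Innovation laws with atoms are covered by
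Theorems~\ref{thm:info} and~\ref{thm:ident} but not by Theorem~\ref{thm:bvm}.
Linearity is essential to the argument. For nonlinear series, where Gaussian
working models remain consistent \citep{TKLM23}, we claim nothing. Data-driven
tuning and the finite sample behaviour of the method are left for future work.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}

Positive constants $C,c$ may change from line to line and do not depend on $n$,
$\sigma$, $u$ or $q$. We write $\ell_q=\log q$. For $q=\varphi_\sigma*G$ define
$h_q\ge0$ by $q(x)=\varphi_\sigma(h_q(x))$, and let $\E_x$ denote expectation
over $\mu$ under the law $\varphi_\sigma(x-\mu)G(d\mu)/q(x)$. Then
\begin{equation}\label{eq:h}
\E_x\exp\frac{(x-\mu)^2}{2\sigma^2}=\exp\frac{h_q(x)^2}{2\sigma^2},\qquad
\sigma^2\ell_q'(x)=\E_x(\mu-x).
\end{equation}
By Jensen's inequality $\sigma^2|\ell_q'|\le h_q$, as in \citet{JZ09}. Since
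$(h_q^2)'=-2\sigma^2\ell_q'$, the function $h_q$ is $1$-Lipschitz.

\subsection{The projection}

\begin{proof}[Proof of Theorem~\ref{thm:info}(a)]
A maximising sequence of mixing distributions has a vague limit point $G^*$. By
Fatou's lemma $p=\varphi_\sigma*G^*$ attains at least the supremum, and $G^*$
has mass one because otherwise normalising it would exceed the supremum. Put
$\nu(dx)=P(dx)/p(x)$. Differentiating $\E\log\{(1-t)p+tq\}(e)$ at $t=0$ gives
\begin{equation}\label{eq:kkt}
\int q\,d\nu\le1\qquad\text{for all }q\in\cM_\sigma .
\end{equation}
All normal densities with variance at least $\sigma^2$ lie in $\cM_\sigma$, and
$|y|^j\varphi_\sigma(y)\le C_j\sigma^j\varphi_{2\sigma}(y)$. Hence
\begin{equation}\label{eq:mom}
\int|x-m|^j\varphi_\sigma(x-m)\,\nu(dx)\le C_j\sigma^j\qquad(m\in\R).
\end{equation}
So $\Psi(m)=\int\varphi_\sigma(x-m)\nu(dx)$ is smooth, with $\Psi\le1$ and
$|\Psi''|\le C\sigma^{-2}$. These two bounds imply
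\begin{equation}\label{eq:psi}
|\Psi'|\le C\sigma^{-1}\sqrt{1-\Psi}.
\end{equation}
As $\int\Psi\,dG^*=1$, we have $\Psi=1$, $\Psi'=0$ and $\Psi''\le0$ at
$G^*$-almost every point. Therefore $\E s(e)=-\int\Psi'dG^*=0$ and
\[
B-A=\E\frac{p''(e)}{p(e)}=\int\Psi''\,dG^*\le0 .
\]
Since $\int(x-m)\varphi_\sigma(x-m)\nu(dx)=\sigma^2\Psi'(m)$ vanishes almost
everywhere,
\[
0\le\sigma^{-2}\iint(x-m)^2\varphi_\sigma(x-m)\,\nu(dx)\,G^*(dm)
=D=1+\sigma^2\int\Psi''\,dG^* .
\]
By \eqref{eq:h} and Jensen's inequality $\sigma^2B\le D$, so
$\sigma^2A=\sigma^2B+1-D\le1$. If $I<\infty$, integration by parts gives
\begin{equation}\label{eq:cs}
A=\E[s(e)s_P(e)]\le\sqrt{BI}\le\sqrt{AI},
\end{equation}
so $A\le I$. Finally $vB+D^2\le vA+D$, which is $\rho'_\sigma\le\rho_\sigma$. If
$P$ has a density in $\cM_\sigma$, then $p$ is that density, $A=B$ and $D=1$.
\end{proof}

For $q\in\cM_\sigma$ let $g_q(\delta)=\E\log\{p(e)/q(e+\delta)\}$. This is
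nonnegative because $\cM_\sigma$ is invariant under shifts. The next lemma
bounds its growth with the sharp constant, uniformly in $q$ and $\sigma$.

\begin{lemma}\label{lem:shift}
For $0<I'<I$ there are $\delta_0,\sigma_0>0$ such that for $\sigma\le\sigma_0$
and $q\in\cM_\sigma$ there is $m\in[-\delta_0,\delta_0]$ with
$g_q(\delta)\ge I'(\delta-m)^2/2$ for all $|\delta|\le\delta_0$.
\end{lemma}

\begin{proof}
Write $g=g_q$. It suffices to show that
\begin{equation}\label{eq:pair}
\sqrt{2g(\delta)}+\sqrt{2g(\delta')}\ge\sqrt{I'}\,|\delta-\delta'|
\qquad(|\delta|,|\delta'|\le\delta_0).
\end{equation}
Indeed, $[-\delta_0,\delta_0]$ and the intervals with centres $\delta$ and radii
$\sqrt{2g(\delta)/I'}$ then meet pairwise, so they have a common point $m$.

Fix a smooth compactly supported $\chi$ with $\E\chi(e)^2<1$ and
$\E\chi'(e)>\sqrt{I'}$, and suppose that \eqref{eq:pair} fails for
$\delta,\delta'$. Then $g(\delta),g(\delta')\le2I'\delta_0^2$. Put
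$r=q(e+\delta)/p(e)$ and $Y(\delta)=\E[r\chi(e+\delta)]$. By \eqref{eq:kkt},
\[
0\le1-\E r=\int\{1-\Psi(\mu-\delta)\}\,G(d\mu)\le g(\delta),\qquad
\E[r-1-\log r]\le g(\delta).
\]
For $t<1$ one has $t(r-1)\le(r-1-\log r)-t-\log(1-t)$. Taking
$t=\lambda\chi(e+\delta)$ gives
$\lambda\{Y(\delta)-\E\chi(e+\delta)\}\le g(\delta)+\lambda^2/2$ when $|\lambda|$
and $\delta_0$ are small. Optimising over $\lambda$,
\begin{equation}\label{eq:Y}
|Y(\delta)-\E\chi(e+\delta)|\le\sqrt{2g(\delta)} .
\end{equation}

Next we show that $Y$ is almost constant. Write
$\chi(\mu+y)=\chi(\mu)+\chi'(\mu)y+\chi_\mu(y)$, so that $|\chi_\mu(y)|\le Cy^2$
and $|\chi_\mu'(y)|\le C|y|$. Then
\[
Y(\delta)=\int\Big\{\chi(\mu)\Psi(\mu-\delta)+\sigma^2\chi'(\mu)\Psi'(\mu-\delta)
+\int(\chi_\mu\varphi_\sigma)(x+\delta-\mu)\,\nu(dx)\Big\}G(d\mu).
\]
By \eqref{eq:psi}, the first two terms contribute
$\int\chi\,dG+O(g(\delta)+\sigma\sqrt{g(\delta)})$. By \eqref{eq:mom}, the third
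is $C\sigma$-Lipschitz in $\delta$. As \eqref{eq:pair} fails, it follows that
$|Y(\delta)-Y(\delta')|\le C(\delta_0+\sigma)|\delta-\delta'|$. Together with
\eqref{eq:Y} at $\delta$ and $\delta'$, this gives
\[
\sqrt{2g(\delta)}+\sqrt{2g(\delta')}\ge
\{\E\chi'(e)-C(\delta_0+\sigma)\}\,|\delta-\delta'|,
\]
a contradiction for small $\delta_0$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}(b)]
For $q=p$ we have $g_p(0)=0$, so $m=0$ in Lemma~\ref{lem:shift} and
$A=g_p''(0)\ge I'$. Hence $A\to I$. If $I=\infty$, then $\rho_\sigma\to0$. If
$I<\infty$, then $B\to I$ by \eqref{eq:cs}, and $D\to1$. Insert these limits in
\eqref{eq:rho}.
\end{proof}

\subsection{Identification of the filter}

The set $\cU$ is compact in $\ell^1$, and $\|u\|_1\le C\|u\|^{1/2}$ on it. Put
$b=\Exp(u)$ and $w=b-\Exp(0)$. The exponential series and Young's inequality give
\begin{equation}\label{eq:series}
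\begin{gathered}
\|w-u\|_1\le C\|u\|_1^2,\qquad \|w-u\|\le C\|u\|_1\|u\|,\\
\Big|w_0-\tfrac12\sum_lu_lu_{-l}\Big|\le C\|u\|_1\|u\|^2 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
\emph{Small $u$.} Fix $I'\in(1/v,I)$. Write $X_0^u=b_0(e_0+\Delta)$. Then
$\Delta$ is centred and independent of $e_0$, with
$\E\Delta^2=v\|u\|^2(1+o(1))$ as $u\to0$ and $\E\Delta^4\le C\|u\|^4$. The
function $x\mapsto\min(b_0,1)\,q(b_0x)$ is bounded above by some
$\tilde q\in\cM_\sigma$. For $b_0\le1$ it lies in $\cM_\sigma$ itself, and for
$b_0>1$ we use $\varphi_\sigma(b_0x-\mu)\le\varphi_\sigma(x-\mu/b_0)$. By
Lemma~\ref{lem:shift} and \eqref{eq:series},
\[
H(u,q)\ge\E g_{\tilde q}(\Delta)+\log\min(b_0,1)
\ge\tfrac{I'}2\E\big[(\Delta-m)^2;|\Delta|\le\delta_0\big]
-\tfrac12\|u\|^2(1+o(1)).
\]
The last expectation is at least $\E\Delta^2-4\E\Delta^4/\delta_0^2$. Thus
$H(u,q)\ge(vI'-1)\|u\|^2/4$ for $\|u\|\le\delta_1$, where $\delta_1>0$ does not
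depend on $q$ or on $\sigma\le\sigma_0$.

\emph{Dependence of the residuals.} Suppose that $X_0^u$ and $X_l^u$ are
independent for all $l\ne0$. Some cumulant of $P$ of order $r\ge3$ is nonzero,
so $\sum_jb_jb_{j+l}=\sum_jb_j^{r-1}b_{j+l}=0$ for $l\neq0$; cumulants are used
in this way by \citet{LR82}. By the first relation, the shifts of $b$ form an
orthogonal basis of $\ell^2$. By the second, $(b_j^{r-1})$ is then a multiple of
$b$. So the nonzero $b_j$ have equal modulus and are finite in number, and the
first relation leaves only one. As $\exp(\hat u)$ has winding number zero and
$u_0=0$, this forces $u=0$. By compactness there is therefore $\eta>0$ such that
every $u\in\cU$ with $\|u\|\ge\delta_1$ admits a lag $l\ne0$ and $1$-Lipschitz
functions $\chi_1,\chi_2$, bounded by one, with
$\cov(\chi_1(X^u_0),\chi_2(X^u_l))\ge4\eta$.

\emph{Large $u$.} Fix such a $u$, as well as $\sigma$ and
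$q=\varphi_\sigma*G$. Let $\be=(e_1,\dots,e_N)^T$ with $N\to\infty$, and let a
superscript $N$ denote $N$-fold products. Put $u^+_l=u_l+u_{-l}$ for $l>0$ and
$u_l^+=0$ otherwise. Let $T$ and $T^+$ be the circulant matrices of $b$ and
$\Exp(u^+)$. Since $u-u^+$ is odd, $T=OT^+$ with $O$ orthogonal. The Toeplitz
matrix $L$ of $\Exp(u^+)$ is lower triangular with unit diagonal. Integrating
out $x_N,\dots,x_1$ in turn, \eqref{eq:kkt} gives
\[
\int\varphi_{\sigma'}^N(Lx-a)\,\nu^N(dx)\le1\qquad(a\in\R^N,\ \sigma'\ge\sigma).
\]
For $y\in\R^N$ let $\Gamma(y)$ be the empirical covariance of $\chi_1(y_t)$ and
$\chi_2(y_{t+l})$, with indices modulo $N$. The vectors $(T^+-L)\be$ and
$T\be-(X^u_t)_{t=1}^N$ have expected squared norm $o(N)$. Hence, for some
$\xi_N\to0$, the event
\[
\mathcal E=\{\Gamma(T\be)\ge3\eta,\ \|(T^+-L)\be\|\le\xi_N\sqrt N\}
\]
has probability tending to one. On $\mathcal E$ we have
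$\|T\be-\mu\|^2\ge(1-\xi_N)\|L\be-O^T\mu\|^2-\xi_NN$ for all $\mu\in\R^N$. So,
uniformly in $\mu$ and $\sigma'\ge\sigma$,
\begin{equation}\label{eq:evar}
\E\big[1_{\mathcal E}\,\varphi^N_{\sigma'}(T\be-\mu)/p^N(\be)\big]\le e^{o(N)} .
\end{equation}
We integrate over $\mu\sim G^N$. Under this law $\E\Gamma(\mu)=O(1/N)$, and one
coordinate changes $\Gamma$ by at most $8/N$. The bounded differences inequality
gives $G^N(\Gamma\ge2\eta)\le e^{-N\eta^2/32}$ for large $N$. If
$\Gamma(\mu)<2\eta$, then $\|T\be-\mu\|\ge\eta\sqrt N/4$ on $\mathcal E$,
because $\Gamma$ is $4/\sqrt N$-Lipschitz. In that case
\[
\varphi_\sigma^N(T\be-\mu)\le2^{N/2}e^{-N\eta^2/(64\sigma^2)}
\varphi^N_{\sqrt2\sigma}(T\be-\mu).
\]
For $\sigma$ below a bound depending only on $\eta$, \eqref{eq:evar} thus yields
\[
\E\big[1_{\mathcal E}\,q^N(T\be)/p^N(\be)\big]\le e^{-N\eta^2/32+o(N)} .
\]
On the other hand $N^{-1}\log\{q^N(T\be)/p^N(\be)\}\to-H(u,q)$ in probability,
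by the ergodic theorem and the linear growth of $\ell_q'$. Markov's inequality
gives $H(u,q)\ge\eta^2/32$. This suffices, as $\|u\|\le2R$.
\end{proof}

\subsection{Two lemmas on normal mixtures}

From now on Assumptions~\ref{ass1} and~\ref{ass2} hold and
$\sigma\le\sigma_0\le\min(1,\sqrt v)$. The letter $K$ denotes a deterministic
quantity of order $n^{o(1)}$ that may change from line to line, and $\|\cdot\|_P$
is the norm of $L^2(P)$. Put $\eps_n=\sqrt{k/n}$, so that
$\eps_n\le n^{-3/8}$ and $k^{-\beta}=O(n^{-c}\eps_n)$.

Fix $M=n^{o(1)}$ with $M\ge\log n$ and $\Pr(|e|>M)=O(n^{-j})$ for every $j$. Let
$M_1=2M\sup_{u\in\cU}e^{\|u\|_1}$ and
\[
\cQ_n=\{q\in\cM_\sigma:h_q(0)\le4M_1\},\qquad
\cQ_n'=\{q\in\cQ_n:H(0,q)\le n^{-1/3}\}.
\]
Comparing $p$ with $\varphi_\sigma$ gives $\E h_p(e)^2\le v$. So
$h_p(0)\le2\sqrt v$ and $p\in\cQ_n'$ for large $n$.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
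\item[(a)] For each fixed $j\ge0$, $|\ell_q^{(j)}(x)|\le K(1+|x|)^{j+2}$ for all
$x$ and all $q\in\cQ_n$.
\item[(b)] $\{\ell_q:q\in\cQ_n\}$ is covered by $e^K$ balls of radius $n^{-10}$ in
$C^2[-M_1,M_1]$.
\item[(c)] With prior probability at least $e^{-K}$, $\ell_q\ge\ell_p-1/n$ on
$[-M_1,M_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:h} and Jensen's inequality,
$\E_x\exp\{(x-\mu)^2/(2h_q(x)^2+2\sigma^2)\}\le e^{1/2}$. Hence
\[
\ell_q(x+z)-\ell_q(x)=-z^2/(2\sigma^2)+\log\E_xe^{z(\mu-x)/\sigma^2}
\]
is holomorphic and bounded by $C$ on the disc
$|z|\le c\sigma^2/(h_q(x)+\sigma)$. Cauchy's estimates give (a). For (b), cut
$[-M_1,M_1]$ into $K$ intervals shorter than half the smallest of these radii.
On each, use a Taylor polynomial of degree $C\log n$ with rounded coefficients.

For (c) we use moment matching as in \citet{GV01}. Move the mass of $G^*$ outside
$[-M_1,M_1]$ to the nearest endpoint; this increases $p$ on that interval. On
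$|y|\le2M_1$, a polynomial of degree $K$ approximates $\varphi_\sigma(y)$ with
relative error $n^{-3}$. By Carath\'eodory's theorem we may therefore pass to a
mixing distribution with at most $K$ atoms in $[-M_1,M_1]$, losing a factor
$1-O(n^{-3})$. Let $U_1,\dots,U_N$ be the cells of a grid of mesh $n^{-3}$ that
contain atoms, with masses $\pi_1,\dots,\pi_N$. The claimed inequality holds as
soon as $G(U_j)-(1-n^{-2})\pi_j\in[0,n^{-2}/(2N)]$ for all $j$. This box has
volume at least $e^{-K}$ and leaves mass at least $n^{-2}/2$ outside the cells.
The Dirichlet parameters of the cells lie in $[e^{-K},1]$, so the Dirichlet
density is at least $e^{-K}$ on the box.
\end{proof}

Put $A_q=-\E\ell_q''(e)$ and $D_q=-\E[e\,\ell_q'(e)]$.

\begin{lemma}\label{lem:score}
Uniformly in $q\in\cQ_n'$,
\[
|\E\ell_q'(e)|\le Kn^{-1/6},\qquad
\|\ell_q'-s\|_P+\|\ell_q''-s'\|_P=O(n^{-c}),
\]
and hence $|A_q-A|+|D_q-D|=O(n^{-c})$. For normal $P$ the second bound improves
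to $Kn^{-1/6}$. Moreover $1/K\le\rho'_\sigma\le\rho_\sigma\le C$ if $\sigma_0$ is
small.
\end{lemma}

\begin{proof}
The first bound holds because $g_q\ge0$, $g_q(0)\le n^{-1/3}$, $|g_q''|\le K$ on
$[-1,1]$, and $g_q'(0)=-\E\ell_q'(e)$. With $r=q(e)/p(e)$, \eqref{eq:kkt} gives
$\E(\sqrt r-1)^2\le H(0,q)$. Since $|\log r|\le(2+|\log r|)|\sqrt r-1|$,
truncation at $M$ gives $\|\ell_q-\ell_p\|_P\le Kn^{-1/6}$.

Now let $w$ be any function with $\|w\|_P\le n^{-c}$ and
$|w'|+|w''|\le K(1+|x|)^C$. Cut $[-M,M]$ into intervals of length
$\delta=n^{-c\zeta/8}$. On each of them either $|w'|\le K\delta$ throughout or
$|w'|\ge\delta$ throughout. An interval of the second kind meets
$\{|w|\le n^{-c/2}\}$ in an interval of length at most $2n^{-c/2}/\delta$. By the
H\"older condition and Markov's inequality, the intervals of the second kind
have total probability at most
\[
K\delta^{-1}(n^{-c/2}/\delta)^\zeta+n^{-c}\le Kn^{-c\zeta/4}.
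\]
Hence $\|w'\|_P=O(n^{-c'})$ with $c'=c'(c,\zeta)>0$. Apply this to
$\ell_q-\ell_p$ and then to its derivative.

For normal $P$, expand $\ell_q-\ell_p$ in Hermite polynomials and split the
series at degree $n^\xi$, where $\xi>0$ is arbitrary. The low degrees contribute
at most $Kn^{\xi-1/6}$ to the norms of the first two derivatives. The high
degrees contribute $O(n^{-1})$, because each derivative of fixed order has norm
at most $K$.

Finally, $A\ge c$ for small $\sigma_0$ by Theorem~\ref{thm:info}(b). If
$B\le n^{-c}$ along a subsequence, the argument above with $w=s$ would give
$A\to0$ along it. So $B\ge1/K$, while $A\le\sigma^{-2}\le K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bvm}}

The last two assertions follow from Theorem~\ref{thm:info}. In Steps 1--5, $P$
is not normal, and $\sigma_0$ is so small that Theorem~\ref{thm:ident} applies
and $vA\ge1+c$. We apply concentration inequalities conditionally on the event
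that the i.i.d.\ variables involved are bounded by $M$ (by $M_1$ for $\by$ in
Step~6). This preserves independence, and by Lemma~\ref{lem:mix}(a) it changes
the expectations below by $O(n^{-10})$. Bounds on functions of the data are
asserted on events whose probability tends to one.

\medskip\noindent\emph{Step 1: a first localisation.}
Let $\be=(e_1,\dots,e_n)^T$, let $\theta^{(n)}$ be $\theta^0$ restricted to
$|l|<n/2$, and put $u=\theta^{(n)}-\theta\in\cU$. Define $\bd$ by
$\bZ_n=\Exp(\theta^{(n)})\circledast(\be+\bd)$. Then
$\E\|\bd\|_1\le C\sum_l|l||\psi_l|+Cn^{1-\beta}$. So we may assume that
$\|\bd\|_1\le M$ and that $|e_t|\le M$ for $|t|\le n$. All residuals
$x(\theta)=\Exp(u)\circledast(\be+\bd)$ are then bounded by $M_1$. For
$q\in\cQ_n$, the log-likelihood is
\[
\Lambda(u,q)=\sum_{t=1}^n\ell_q\big((\Exp(u)\circledast\be)_t\big)
\]
plus a boundary term that is bounded by $K$ and is $K$-Lipschitz in $u$ for
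$\|\cdot\|_1$.

One innovation changes $\Lambda$ by at most $K$, and the pairs $(\theta,q)$ have
a net of mesh $n^{-10}$ with $e^{Kk}$ points. Also
$|\E\Lambda(u,q)-n\E\ell_q(X_0^u)|\le K\sqrt n$, because $\sum l^2b_l^2\le C$
implies $\sum_{|l|\ge n/2}|b_l|\le Cn^{-1/2}$. The bounded differences
inequality gives
\[
\sup_{\theta}\sup_{q\in\cQ_n}
\big|\Lambda(u,q)-n\E\ell_p(e)+nH(u,q)\big|\le Kn\eps_n .
\]
A second-order Taylor expansion, with
$\E[\ell_q'(e_0)(X_0^u-e_0)]=-w_0D_q$ and \eqref{eq:series}, shows that
\begin{equation}\label{eq:Hdiff}
|H(u,q)-H(0,q)|\le K\|u\|^2\qquad(q\in\cQ_n).
\end{equation}
Let $\theta^{[k]}$ be $\theta^0$ restricted to $|l|\le k$. The ball
$\|\theta-\theta^{[k]}\|\le n^{-2}$ has prior mass at least $e^{-Kk}$. By
Lemma~\ref{lem:mix}(c) and \eqref{eq:Hdiff} with $q=p$, the marginal likelihood
is therefore at least $\exp(n\E\ell_p(e)-Kn\eps_n)$. For $q\notin\cQ_n$ we have
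$h_q\ge3M_1$ on $[-M_1,M_1]$, while $h_p\le2M_1$ there, so the log-likelihood is
at most $\Lambda(0,p)-n$. Hence, up to posterior probability $e^{-\sqrt n}$, we
have $q\in\cQ_n$ and $H(u,q)\le K\eps_n$. By Theorem~\ref{thm:ident} and
\eqref{eq:Hdiff} we may condition the posterior on
\begin{equation}\label{eq:loc}
\|u\|\le n^{-1/6},\qquad q\in\cQ_n'.
\end{equation}

\medskip\noindent\emph{Step 2: expansion of the likelihood.}
In Steps 2--6 indices and convolutions are taken modulo $n$; \eqref{eq:series}
remains valid. Consider the sums
\begin{equation}\label{eq:sums}
S_{q,l}=\sum_t\ell_q'(e_t)e_{t-l},\qquad
T_{q,lm}=\sum_t\ell_q''(e_t)e_{t-l}e_{t-m},\qquad
\sum_te_{t-l}e_{t-m}.
\end{equation}
Each summand shares a variable with at most six others, so each sum splits into
seven sums of independent terms. By Bernstein's inequality and
Lemma~\ref{lem:mix}(b), all of them are within $K\sqrt n$ of their expectations,
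uniformly in $q\in\cQ_n$, $l$ and $m$. The same holds for $\sum e_t$ and
$\sum e_t^4$. We have $\E S_{q,l}=-nD_q1_{\{l=0\}}$ and
$\E T_{q,lm}=-nvA_q1_{\{l=m\}}$, except that $|\E T_{q,00}|\le Kn$. By Taylor's
formula,
\[
\Lambda(u,q)-\Lambda(0,q)=\sum_lw_lS_{q,l}+\tfrac12\sum_{l,m}w_lw_mT_{q,lm}
+O\big(K\|w\circledast\be\|_\infty\|w\circledast\be\|^2\big).
\]
Here $\|w\circledast\be\|_\infty\le K\|u\|_1$ and
$\|w\circledast\be\|^2\le Cn\|u\|^2+K\sqrt n\|u\|_1^2$. With \eqref{eq:series}
we obtain
\begin{equation}\label{eq:lan}
\Lambda(u,q)-\Lambda(0,q)=\sum_{l\ne0}u_lS_{q,l}-\tfrac n2J_q(u)
+O\big(K\sqrt n\|u\|_1^2+Kn\|u\|_1\|u\|^2\big),
\end{equation}
where $J_q(u)=vA_q\|u\|^2+D_q\sum_lu_lu_{-l}$. This form has the eigenvalue
$vA_q+D_q$ on even sequences and $vA_q-D_q$ on odd ones. For $q\in\cQ_n'$ both
lie in $[c,K]$, by Lemma~\ref{lem:score} and $0\le D\le1$.

\medskip\noindent\emph{Step 3: the posterior given $q$.}
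Put $z=\theta-\theta^{[k]}\in\R^{2k}$. Then $u+z$ is a fixed sequence, supported
on $|l|>k$, with $\ell^1$ norm at most $\eps_n$. On \eqref{eq:loc} we have
$\|u\|_1\le\min(Cn^{-1/12},\sqrt{2k}\|z\|+\eps_n)$. By \eqref{eq:lan}, up to a
term free of $z$, the log-likelihood is
\[
-z^TS_q-\tfrac n2J_q(z)+\operatorname{Rem}(z),\qquad
|\operatorname{Rem}(z)|\le Kn^{11/12}(\|z\|+\eps_n)^2,
\]
where $S_q=(S_{q,l})_{1\le|l|\le k}$ has norm at most $Kn\eps_n$.

Choose $K'=n^{o(1)}$, $K'\ge\log n$, so large that this expression, with or
without the remainder, is at most $-cn\|z\|^2$ for $\|z\|>K'\eps_n$. Its
exponential then integrates to at most $e^{-cK'^2k}$ over that region. Without
the remainder, the integral over $\R^{2k}$ is at least $(Kn)^{-k}$. The ball
$\|z\|\le K'\eps_n$ satisfies the first condition in \eqref{eq:loc}, and it lies
in the support of the uniform prior because $kK'\eps_n\to0$. On this ball,
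\eqref{eq:lan} gives $|\operatorname{Rem}|\le Kk^2/\sqrt n=O(n^{-c})$.

Hence, uniformly in $q\in\cQ_n'$, the posterior of $z$ given $q$ is within
$O(n^{-c})$ in total variation of the Gaussian law with exponent
$-z^TS_q-nJ_q(z)/2$. Under that law $\gamma_1,\dots,\gamma_k$ are independent,
with
\begin{equation}\label{eq:cond}
\gamma_l\sim N\Big(\gamma_l^0-\frac{\rho(q)}{2n}(S_{q,l}+S_{q,-l}),\
\frac{\rho(q)}n\Big),\qquad
\rho(q)=\frac2{vA_q+D_q}=\rho_\sigma+O(n^{-c}).
\end{equation}

\medskip\noindent\emph{Step 4: replacing $q$ by $p$.}
Let $a\in\mathcal D_n$, $Y_t=\sum_{l=1}^ka_le_{t-l}$ and $\chi=\ell_q'-s$, so
that
\[
\sum_{l=1}^ka_l(S_{q,l}-S_{p,l})=\sum_t\chi(e_t)Y_t .
\]
We have $|Y_t|\le K\sqrt k$, $|\sum Y_t|\le K\sqrt{nk}$ and $\sum Y_t^2\le Cn$.
By Lemma~\ref{lem:score}, centring $\chi$ changes the sum by at most
$Kn^{-1/6}\sqrt{nk}$. The terms with $t\le k$ contribute at most $Kk^{3/2}$. The
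remaining terms are martingale differences with predictable variation at most
$Cn\|\chi\|_P^2$. By the inequality of \citet{Freedman75}, outside an event of
probability $2e^{-x}$,
\begin{equation}\label{eq:freed}
\Big|\sum_t\chi(e_t)Y_t\Big|\le
K\big(n^{-1/6}\sqrt{nk}+k^{3/2}+\|\chi\|_P\sqrt{nx}+\sqrt k\,x\big).
\end{equation}
A suitable $x=K$ allows a union bound over $\mathcal D_n$ and a net of $\cQ_n'$,
and it makes the right side $O(n^{1/2-c})$. In the same way
$|\sum_la_lS_{p,l}|\le K\sqrt n$. Negative lags are treated by reversing time.
Finally, $S_{p,l}+S_{p,-l}$ differs by at most $Kk$ from the sum that defines
$\tilde\gamma_l$. So in each direction $a\in\mathcal D_n$, the mean in
\eqref{eq:cond} differs from $(\tilde\gamma_1,\dots,\tilde\gamma_k)$ by
$O(n^{-1/2-c})$, uniformly in $q\in\cQ_n'$.

\medskip\noindent\emph{Step 5: the innovation variance.}
On the ball of Step~3 we have $\|u\|\le K\eps_n$ and $\|u\|_1\le Kk/\sqrt n$. The
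bounds on the third sum in \eqref{eq:sums} give
$|\sum_t(x_t^2-e_t^2)|\le Kk$, and also $\sum_t(x_t^2-e_t^2)^2\le Kk^2$. Thus
$\sum_tW_t(x_t^2-e_t^2)$ has mean and standard deviation $O(Kk/n)$ over the
weights. Write $W_t=E_t/\sum_iE_i$ with independent standard exponentials $E_t$,
and $\hat v=n^{-1}\sum e_t^2$. Up to posterior probability $O(n^{-c})$,
\[
\gamma_0=\tilde\gamma_0+U+O(n^{-2/3}),\qquad
U=\frac1{nv}\sum_t(E_t-1)(e_t^2-\hat v).
\]
Given the data, $U$ is independent of $(\theta,q)$. By the Berry--Esseen theorem
its law is within Kolmogorov distance $O(n^{-c})$ of $N(0,\tau/n)$; here
$\tau>0$ because $P$ has no atoms. A polyhedron meets each line in an interval,
so we may replace $U$ by a normal variable.

It remains to absorb the errors. By Nazarov's inequality
\citep[Lemma~A.1]{CCK17}, for a Gaussian vector $V\in\R^d$ with unit variances,
shifting all thresholds $r_j$ by at most $\delta$ changes
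$\Pr(V_j\le r_j\text{ for all }j)$ by at most $C\delta\sqrt{1+\log d}$. Couple
\eqref{eq:cond} with its counterpart of variance $\rho_\sigma/n$ through the
same standard normal vector. Up to probability $O(n^{-c})$, all errors in the
directions $a\in\mathcal D_n$ are then $O(n^{-1/2-c})$, whereas
$a^T\Sigma_na\ge1/(Kn)$. Averaging over $q$ proves \eqref{eq:bvm}.

\medskip\noindent\emph{Step 6: normal innovations.}
Now $p$ is the density of $P$ and the phase is not identified. Split $u$ into its
even and odd parts $u^{\rm e}$ and $u^{\rm o}$. Then $X_0^u\sim N(0,v\|b\|^2)$
with $\|b\|^2=(2\pi)^{-1}\int_{-\pi}^\pi\exp(2\hat u^{\rm e})$, and
$\hat u^{\rm e}$ is real, bounded and has mean zero. So
\[
H(u,q)=H(u^{\rm e},q)\ge\log\|b\|\ge c\|u^{\rm e}\|^2,
\]
and Step~1 gives \eqref{eq:loc} with $u^{\rm e}$ in place of $u$.

For each fixed $\omega$, the vector $\by=\Exp(u^{\rm o})\circledast\be$ is again
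i.i.d.\ normal. It has the same sum and the same circular autocovariances as
$\be$. Form the sums \eqref{eq:sums} from $\by$ and write
$\ell_q=\ell_p+(\ell_q-\ell_p)$. As $\ell_p$ is quadratic, its contribution does
not depend on $\omega$. For the rest, take a union bound over a net of $e^{Kk}$
pairs $(q,\omega)$ with $q\in\cQ_n'$. Bernstein's inequality and the improved
bound of Lemma~\ref{lem:score} give deviations of at most
$K(n^{-1/6}\sqrt{nk}+k)\le\sqrt n$. Likewise, \eqref{eq:freed} with $x=Kk$ is
still $O(n^{1/2-c})$, and $n^{-1}\sum y_t^4=3v^2+O(K\eps_n)$ uniformly in
$\omega$. These are all the bounds on the data that Steps 2--5 need. Those steps
therefore apply with $(\by,u^{\rm e})$ in place of $(\be,u)$, conditionally on
$(q,\omega)$, and with $z$ ranging over even sequences. This gives
\eqref{eq:bvm} with the same centre $\tilde\gamma$.

\medskip\noindent\emph{Step 7: the sampling law of the centre.}
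Since $\E e=\E s(e)=0$, the summands of $\tilde\gamma-\gamma^0$ are stationary
martingale differences, and their sum has covariance matrix $\Sigma_n'$. Write
the vector of standardised projections on $\mathcal D_n$ as
$n^{-1/2}\sum_{t=1}^nV_t$, where $V_t$ is a function of $e_{t-k},\dots,e_t$. By
Rosenthal's inequality and Lemmas~\ref{lem:mix}(a) and~\ref{lem:score}, each
fixed moment of each coordinate of $V_t$ is at most $K$. Hence
$\E\|V_t\|_\infty^3\le K$.

Let $V$ be centred Gaussian with the covariance of $V_t$, and let $F$ be a
function with $\sum_{i,j,l}|\partial_i\partial_j\partial_lF|\le L$. Put
$F_t(x)=\E F(x+\sqrt{1-t/n}\,V)$ and $Q_t=n^{-1/2}\sum_{1\le i\le t}V_i$. By
Taylor's formula and the martingale property,
\[
\E F_t(Q_t)-\E F_{t-1}(Q_{t-1})=\frac1{2n}
\E\big\langle\nabla^2F_t(Q_{t-1}),\,V_tV_t^T-\E V_tV_t^T\big\rangle
+O(KLn^{-3/2}).
\]
Replacing $Q_{t-1}$ by $Q_{t-k-1}$, which is independent of $V_t$, makes the
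expectation zero and costs $O(KLkn^{-3/2})$. Summing over $t$ gives
$|\E F(Q_n)-\E F(V)|\le KLk/\sqrt n$. As in \citet{CCK17}, composing a smooth
step function with a log-sum-exp gives an $F$ between the indicators of
$\{x\le r\}$ and $\{x\le r+\delta\}$, with $L\le K\delta^{-3}$. Take
$\delta=n^{-1/20}$ and apply Nazarov's inequality. This proves
\eqref{eq:clt}.\qed

\subsection{Proof of Corollary~\ref{cor:cover}}

(a) Put $b_j=(1,2\cos\lambda_j,\dots,2\cos k\lambda_j)^T$ and
$s_j^2=b_j^T\Sigma_nb_j$, and let $\mathcal D_n$ consist of the vectors
$\pm b_j/\|b_j\|$. Since $\cos^2x+\cos^22x\ge7/16$, we have
$\bar s_j^2:=4n^{-1}\sum_{l=1}^k\cos^2l\lambda_j\ge c\eps_n^2$. Hence
$s_j=\sqrt{\rho_\sigma}\,\bar s_j(1+O(n^{-c}))$, and the truncation bias of
$\log f_0(\lambda_j)$ is $O(k^{-\beta})=O(n^{-c}s_j)$. By \eqref{eq:bvm} for
half-spaces, uniformly in $j$,
\[
m_j=b_j^T\tilde\gamma-\log2\pi+O_P(n^{-c})s_j,\qquad
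d_j=z_{3/4}\,s_j(1+O_P(n^{-c})).
\]
Let $r_n(t)$ be the $t$-quantile of $\max_j|b_j^TV|/s_j$ for
$V\sim N(0,\Sigma_n)$; it is $O(\sqrt{\log n})$. By \eqref{eq:bvm} and Nazarov's
inequality, for each small $\delta>0$ and with probability tending to one,
\[
r_n(1-\alpha-\delta)\le z_{3/4}\,C^*\le r_n(1-\alpha+\delta).
\]
The band then contains $f_0$ whenever
$\max_j|b_j^T(\tilde\gamma-\gamma^0)|/s_j\le r_n(1-\alpha-\delta)-n^{-c}$, for a
small enough $c$. This describes a symmetric polyhedron. By \eqref{eq:clt}, by
the inequality of \citet{Anderson55} for $\Sigma_n'\le\Sigma_n$, and by Nazarov's
inequality, it has probability at least $1-\alpha-\delta-o(1)$.

For the width, let $N_1,\dots,N_k$ be independent standard normal and
\[
\bar r_n=\E\max_j\Big|2n^{-1/2}\sum_{l=1}^kN_l\cos l\lambda_j\Big|\Big/\bar s_j .
\]
Gaussian concentration gives $r_n(t)=\bar r_n+O(1)$ for fixed $t\in(0,1)$.
Moreover $\bar r_n\to\infty$, because the sums at distinct limiting frequencies
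are asymptotically uncorrelated. So the claim holds with
$w_{n,j}=\bar r_n\bar s_j$.

(b) By Steps 3, 5 and 6, with posterior probability tending to one,
$\log(f/f_0)$ tends to zero uniformly and has $L^2$ norm at most $K\eps_n$. As
$\phi_0$ has bounded variation, $a_l=O(1/l)$. Therefore
\[
\Phi(f)-\Phi(f_0)=\sum_{l=0}^ka_l(\gamma_l-\gamma_l^0)
+O(K\eps_n^2+k^{-1-\beta}).
\]
The remainder is $O(n^{-1/2-c})$, while the linear term has standard deviation at
least $1/(K\sqrt n)$ under both $\Sigma_n$ and $\Sigma_n'$. Apply
Theorem~\ref{thm:bvm} in the directions $\pm a$, where $a=(a_0,\dots,a_k)^T$.
This gives the stated length. It also shows that the coverage is
\[
\Pr\Big(|N(0,1)|\le z_{1-\alpha/2}\sqrt{a^T\Sigma_na/a^T\Sigma_n'a}\Big)+o(1),
\]
and Theorem~\ref{thm:info} completes the proof.\qed

\end{document}
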